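\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,hyperref}
\hypersetup{hidelinks}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\BETA}{\operatorname{BETA}}

\title{Quantum Entanglement Allocation Is QMA-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How hard is it to find the best encoding for a quantum memory with limited
entanglement? For independent commuting $X$- and $Z$-type Pauli queries, a
stabilizer code is optimal and an independent set in a graph specifies it.
We show that for general independent commuting Pauli queries, estimating
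the optimal error to inverse-polynomial accuracy is QMA-complete. This
holds for geometrically local queries in two dimensions, whether one cut
is prescribed or only the group size is capped. Equivalently, the best
separable energy of a two-dimensional stabilizer Hamiltonian is
QMA-complete, although its ground energy is trivial. The proof determines
the complexity of the beta number, or commutation index, a graph parameter
between the independence and Lov\'asz numbers. It is QMA-complete on
unweighted graphs, even when a maximum independent set is supplied. The
main construction makes a nonnegative sum of squared Pauli expectations
reproduce a Hamiltonian with couplings of either sign. Consequently,
near-optimal encodings need not have polynomial-size preparation circuits
unless QMA equals QCMA. With no complexity assumption, we also give a
contrast region that no semidefinite program represents.
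\end{abstract}

\section{Introduction}
\citet{roll2026} studies a memory that stores one bit and later answers a
randomly requested parity. Entanglement is allowed only within groups of
qubits, so an encoding that serves one request may fail another. For CSS
queries, each built from $X$ alone or from $Z$ alone, he reduces the search
over all quantum encodings to a search over sets of queries. His
full-class learning laws rest on that reduction. He shows that it can fail
for other commuting queries and leaves their characterization open. We ask
whether any classical description can replace it.

The failure can look small. There are seven commuting queries on two groups
whose conflicts form the complement of a seven-cycle. Under uniform
requests, the best set of compatible queries gives error $35.7\%$. A state
found by \citet{xu2024} brings the error below $35.1\%$. One might hope to
recover such gains by adding a few continuous parameters to the
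combinatorial rule.

We show that the general problem is as hard as finding the ground energy
of an arbitrary local Hamiltonian (Theorem~\ref{thm:allocation}). The
queries commute, and a stabilizer code answers all of them perfectly when
entanglement is free. All of the difficulty comes from forbidding
entanglement across one cut.

The argument passes through a graph parameter. With two groups, the optimal
error is determined by the beta number of the conflict graph
(Theorem~\ref{thm:region}). This number also governs uncertainty relations
and the copy complexity of Pauli shadow tomography. Our main technical
result is that it is QMA-complete (Theorem~\ref{thm:beta}).

\section{The memory and its queries}
We use the model of \citet{roll2026} with a noiseless source and sharp
reports. A uniform bit $g$ is stored in a $d$-qubit state $\rho_g$. The
queries $K_1,\ldots,K_q$ are commuting Hermitian Pauli strings. They are
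independent: no nonempty product is a multiple of the identity. Query $t$
is measured with probability $\pi_t$, and the decoder guesses $g$ from $t$
and the outcome. Its optimal error is
\begin{equation}
 R=\frac12-\frac12\sum_t\pi_tc_t,
 \qquad c_t=\frac12\bigl|\Tr[K_t(\rho_0-\rho_1)]\bigr|.
 \label{eq:risk}
\end{equation}
The numbers $c_t$ are the \emph{contrasts}.

Each codeword must be a mixture of states that are product across allowed
partitions of the qubits. We consider a fixed partition $\Pi$, and the
\emph{depth-$k$} constraint, which allows every partition into blocks of at
most $k$ qubits. Write $R^*$ for the least allowed error. The conflict
graph $H_\Pi$ joins two queries whose restrictions to some block
anticommute.

For CSS queries, Theorem~1 of \citet{roll2026} expresses the optimum through
maximum-weight independent sets of the bipartite graphs $H_\Pi$. The
problem is then in P for a fixed partition and in NP under a depth
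constraint.

A family of Pauli strings is \emph{two-dimensional} if its qubits can be
placed on $\mathbb Z^2$ so that each site holds $O(1)$ qubits, each string
has support of diameter $O(1)$, and each qubit belongs to $O(1)$ strings.
All complexity classes below consist of promise problems. QMA allows a
quantum witness and a polynomial-time quantum verifier. QCMA restricts the
witness to be classical.

\section{Which contrasts can two groups support?}
Pauli strings $P_1,\ldots,P_q$ \emph{realize} a graph $G$ if $P_s$ and $P_t$
anticommute exactly when $st$ is an edge. For weights $w\geq0$, put
\begin{equation}
 \beta(G,w)=\max_\rho\sum_tw_t\ev{P_t}_\rho^2 .
 \label{eq:beta}
\end{equation}
This value is the same for every realization \citep{xu2024}. We write
$\beta(G)$ for unit weights. It satisfies
$\alpha(G)\leq\beta(G)\leq\vartheta(G)$, where $\alpha$ is the independence
number and $\vartheta$ is the Lov\'asz number. The associated convex body is
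\[
 \BETA(G)=\{c\geq0:\ w\cdot c\leq\beta(G,w)\text{ for all }w\geq0\}.
\]
It is the downward closure, within the nonnegative orthant, of the convex
hull of the vectors $(\ev{P_t}^2)_t$ \citep[Proposition~1]{xu2025}.

\begin{theorem}[Two-block contrast region]
\label{thm:region}
For independent commuting Pauli queries and a two-block partition $\Pi$,
the attainable contrast vectors are exactly $\BETA(H_\Pi)$. Hence
$R^*=\frac12-\frac12\beta(H_\Pi,\pi)$. Every graph occurs as $H_\Pi$.
\end{theorem}

Global commutation forces the two blocks to realize the same graph.
Cauchy--Schwarz bounds the product of their correlations, and equality is
attainable because both blocks have the same optimal profiles
(Appendix~\ref{app:region}).

\section{How hard is the best allocation?}
\begin{theorem}[Complexity of the beta number]
\label{thm:beta}
Fix $0<\gamma\leq1$. Given an unweighted graph $G$ on $q$ vertices and an
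integer $\ell$, it is QMA-complete to decide whether
\[
 \beta(G)\geq\ell+q^{1-\gamma}\qquad\text{or}\qquad\beta(G)\leq\ell .
\]
This remains true when $\alpha(G)=\ell$ and a maximum independent set is
part of the input. Deciding between $\beta(G,w)\geq\ell+1$ and
$\beta(G,w)\leq\ell$ is QMA-complete for two-dimensional realizations with
polynomially bounded integer weights.
\end{theorem}

The three parameters $\alpha\leq\beta\leq\vartheta$ are thus NP-complete,
QMA-complete and approximable in polynomial time, respectively. The case
$\alpha(G)=\ell$ shows that it is QMA-hard even to tell whether the
independent-set rule fails for a given workload.

\begin{theorem}[Complexity of entanglement allocation]
\label{thm:allocation}
Given independent commuting Pauli queries, a workload $\pi$, and thresholds
$a<a'$ with $a'-a\geq1/\operatorname{poly}(d)$, it is QMA-complete to decide
whether $R^*\leq a$ or $R^*\geq a'$. This holds for a given partition and
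for a given depth cap. Hardness holds for two-dimensional queries, with two
equal blocks in the first case and $k=d/2$ in the second.

The same statements hold for the minimum energy of the stabilizer
Hamiltonian $-\sum_t\pi_tK_t$ over the allowed states.
\end{theorem}

All reductions are deterministic and many-one. The hard instances have an
optimal pair with orthogonal supports, so requiring the code to preserve
the bit does not help.

\subsection{How can squared correlations carry a sign?}
Call $F(\rho)=\sum_Pw_P\ev P_\rho^2$ a \emph{score} if the $P$ are Pauli
strings and all $w_P\geq0$. To prove Theorem~\ref{thm:beta}, we must make
the maximum of a score equal a given top eigenvalue, up to a known shift.
Two features of scores stand in the way. They are convex, whereas energy is
linear. They also ignore signs, whereas hard Hamiltonians depend on
frustration between signs.

Suppose that a Pauli string acts on some subspace as a multiple of
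$I+\theta L$, with $\theta$ small. Its squared expectation is proportional
to $1+2\theta\ev L+O(\theta^2)$. This is nearly linear, and the sign of
$\theta$ matters. A stabilizer subspace cannot do this, because Pauli
strings compress there to Pauli strings or to zero. We therefore use scores
to enforce a non-stabilizer code.

Given scores $F_1,\ldots,F_r$, let $\mathcal M_0$ be the set of all states.
Let $F_j^*$ be the maximum of $F_j$ on $\mathcal M_{j-1}$, and let
$\mathcal M_j$ be the set of maximizers. We say that the list \emph{selects}
$\mathcal M_r$. For $0<\tau\leq1/2$, put
\begin{equation}
 \eta=\frac{3+\tau^2}{3(1+\tau^2)},\qquad
 b=\frac{\eta^{10}}{9(1+\tau^2)},\qquad
 \theta_X=\tau^2,\qquad\theta_Z=\eta^2\tau^2 .
 \label{eq:parameters}
\end{equation}

\begin{proposition}[A cell with signed observables]
\label{prop:cell}
There are a list of $73$ scores on $156$ qubits and, for each $\tau$, a
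nonempty family of isometries $V$ from ten qubits into these qubits, with
the following properties.
\begin{enumerate}
\item[(i)] The weights and the values $F_j^*$ are fixed rational functions
of $\tau$ with rational coefficients.
\item[(ii)] The list selects exactly the states supported on the range of
some $V$ in the family.
\item[(iii)] Let $P\in\{X,Z\}$, and let $L$ be the product of $P$ on one or
two of the ten qubits. There are Pauli strings $R_L^0,R_L^+,R_L^-$,
independent of $\tau$ and $V$, such that
\begin{equation}
 V^\dagger R_L^0V=\pm\eta^2L,\qquad
 V^\dagger R_L^\sigma V=\pm b\,(I+\sigma\theta_PL),\quad\sigma=\pm1 .
 \label{eq:cell}
\end{equation}
\end{enumerate}
\end{proposition}

The outer signs in Eq.~\eqref{eq:cell} may depend on $V$ and on the string.
They disappear on squaring. The inner sign $\sigma$ is under our control,
and the operators $L$ need not commute.

The cell is built in three steps (Appendix~\ref{app:cell}). Purity is itself
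a score, and enforcing it lets us select a six-qubit $W$ state with two
small opposite phases. No score distinguishes this state from its complex
conjugate. We use that ambiguity to store a qubit, on which certain Pauli
strings act along slightly tilted axes. Finally, two parity checks cancel
the first-order tilts and leave Eq.~\eqref{eq:cell}.

One cell replaces each spin of a square-lattice Hamiltonian. Bell pairs
between neighboring cells remove the unwanted one-body terms. Polynomial
weights suffice to combine the lists into one score
(Appendix~\ref{app:hardness}). For the depth constraint, small toric codes
bind each half of the memory together, so that any other partition is
worse (Appendix~\ref{app:allocation}).

\section{Consequences for learning an allocation}
\paragraph{Requests and computation.}
A learner sees $m$ independent requests from an unknown workload. It then
fixes an allowed codeword pair and a decoder.

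\begin{corollary}[Few requests, no efficient encoder]
\label{cor:learning}
For every query family, empirical risk minimization has expected excess
error at most $\frac12\sqrt{q/m}$. However, even for two-dimensional
queries, the following hold.
\begin{enumerate}
\item[(a)] Unless $\mathrm{QMA}=\mathrm{BQP}$, no quantum algorithm learns
and prepares codewords with expected excess at most $\varepsilon$, for all
workloads, in time $\operatorname{poly}(d,1/\varepsilon)$.
\item[(b)] Unless $\mathrm{QMA}=\mathrm{QCMA}$, excess $\varepsilon$ is not
always attainable by circuits of size $\operatorname{poly}(d,1/\varepsilon)$
that act within allowed blocks and their own ancillas.
\end{enumerate}
\end{corollary}

Part (b) applies even if the workload is known and the designer has
unlimited time. For CSS queries, a set of queries always specifies an
optimal encoding.

\paragraph{Convex descriptions.}
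A CSS contrast region is a polytope. The natural larger class consists of
\emph{spectrahedral shadows}, the linear images of feasible sets of
semidefinite programs. The first step of our construction excludes that
class as well.

\begin{proposition}[No semidefinite representation]
\label{prop:shadow}
There is a finite graph $G$ for which $\BETA(G)$ is not a spectrahedral
shadow. Hence some two-block contrast region has no semidefinite
representation of any size.
\end{proposition}

\section{Related work and implications}
The quantity in Eq.~\eqref{eq:beta} was studied by \citet{hastings2022} and
\citet{degois2023}. \citet{xu2024} introduced it as a graph parameter and
separated it from $\alpha$. It enters the copy complexity of Pauli
estimation \citep{chen2024,king2025}, and \citet{stempin2026} use the
separation to refute a fractional coloring conjecture. \citet{xu2025} study
the graphs with $\alpha=\beta$ for all weights and develop converging
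hierarchies for $\beta$. They also write $\beta$ as a two-copy expectation
and apply it to entanglement detection. Theorem~\ref{thm:region} is a short
step from these results and Roll's reduction to one state. We know of no
earlier QMA-hardness result for $\beta$.

\citet{chailloux2012} prove that the separable local Hamiltonian problem is
QMA-complete. There, hardness is inherited from the unconstrained problem,
which is in P for commuting Pauli terms \citep{yan2012}. We follow their
argument for membership in QMA. \citet{gosset2017} show that ground-space
connectivity is QCMA-complete for commuting Hamiltonians. Several
optimizations over products of single-qubit states are NP-complete
\citep{kallaugher2025,grier2026}.

Coherently controlled complex conjugation is familiar from self-testing,
where it is an ambiguity that cannot be removed \citep{mckague2010}. Here
it carries the encoded qubit. Our use of large weights is a nonlinear
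analogue of the projection lemma of \citet{kempe2006}.

The combinatorial form of optimal encodings is therefore special to families
such as CSS. Commutation, independence and locality together do not ensure
it. Our hard instances have large constants, inverse-polynomial gaps and
large blocks. We do not determine the complexity at constant additive
error in $R^*$, or for graph-state queries on nonbipartite graphs.

\appendix
\bigskip
\noindent\textit{Appendix guide.}
Appendix~\ref{app:region} identifies the two-block region.
Appendix~\ref{app:cell} builds the cell, and Appendix~\ref{app:hardness}
uses it to prove hardness of the beta number.
Appendix~\ref{app:allocation} transfers hardness to allocation and proves
membership in QMA. Appendix~\ref{app:consequences} derives the consequences.

\section{Proof of the two-block region}
\label{app:region}
\subsection{From two codewords to one state}
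This step follows \citet[Appendix~B]{roll2026} and holds for any family of
partitions. By independence, every subset of the queries has its signs
flipped, with the others unchanged, under conjugation by some Pauli string.
Such conjugations preserve the allowed states. Let $Q$ flip all queries.
The pair $(\rho,Q\rho Q)$ has contrasts $|\ev{K_t}_\rho|$. Conversely, the
contrasts of $(\rho_0,\rho_1)$ are the absolute expectations of
$(\rho_0+Q\rho_1Q)/2$.

The set of allowed vectors $(\ev{K_t})_t$ is compact, convex and invariant
under coordinate sign changes. The contrast region is its nonnegative part.
It is therefore convex and downward closed, and is determined by the values
\begin{equation}
 \max_c\,w\cdot c=\max_\rho\sum_tw_t|\ev{K_t}_\rho|
 =\max_\rho\sum_tw_t\ev{K_t}_\rho,\qquad w\geq0 .
 \label{eq:support}
\end{equation}
Each maximum is attained by a state that is product across one allowed
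partition. Equation~\eqref{eq:support} also shows that the Hamiltonian in
Theorem~\ref{thm:allocation} has minimum allowed energy $2R^*-1$.

\subsection{Matching the two blocks}
Write $K_t=A_t\otimes B_t$. Since the $K_t$ commute, both $(A_t)$ and
$(B_t)$ realize $H_\Pi$. For $a\geq0$, define
\[
 N_A(a)=\max_\rho\sum_ta_t|\ev{A_t}_\rho|
 =\max_{\sigma\in\{\pm1\}^q}\Bigl\|\sum_t\sigma_ta_tA_t\Bigr\|,
\]
and define $N_B$ likewise. Consider
$\sum_t\sigma_ta_tA_t\otimes B_t\otimes B_t$. Diagonalizing the commuting
operators $B_t\otimes B_t$ bounds its norm above by $N_A(a)$. Restricting to
a joint eigenvector of the $A_t\otimes B_t$, with eigenvalues $s_t$, bounds
it below by $\|\sum_t\sigma_ts_ta_tB_t\|$. Maximizing over $\sigma$ gives
$N_B\leq N_A$, and symmetry gives equality.

Put $\beta=\beta(H_\Pi,w)$. On a product state, Cauchy--Schwarz gives
$\sum_tw_t|\ev{A_t}\ev{B_t}|\leq\beta$. For attainment, note that
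\[
 \sqrt\beta=\max_{u\geq0,\ \|u\|_2=1}N_A\bigl((\sqrt{w_t}\,u_t)_t\bigr).
\]
Fix a maximizing $u$, and choose states attaining $N_A$ and $N_B$ there.
Equality in Cauchy--Schwarz forces
$\sqrt{w_t}\,|\ev{A_t}|=\sqrt\beta\,u_t=\sqrt{w_t}\,|\ev{B_t}|$. Their
product attains $\beta$ in Eq.~\eqref{eq:support}.

Finally, any graph is realized by the independent strings
$P_t=X_t\prod_{s<t,\,s\sim t}Z_s$. The queries $P_t\otimes P_t$ are
independent, commute, and have that conflict graph. This proves
Theorem~\ref{thm:region}.

\section{Construction of the cell}
\label{app:cell}
Write $\tau=\tan\varphi$ with $0<\varphi<\pi/4$, and put
$\kappa=\frac13\cos\varphi$. Then
\[
 \cos2\varphi=\frac{1-\tau^2}{1+\tau^2},\qquad
 \eta=\frac{2+\cos2\varphi}3,\qquad b=\kappa^2\eta^{10}.
\]
Transposes and complex conjugates refer to the computational basis.

\subsection{Selecting a phase}
On $N$ qubits, let $Q_{u,v}$ be a Hermitian Pauli string proportional to
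$X^uZ^v$, where $u,v\in\mathbb F_2^N$. We have
$\ev{X^uZ^v}=\sum_z(-1)^{v\cdot z}\rho_{z,z+u}$ and
$\ev{X^uZ^v}^2=(-1)^{u\cdot v}\ev{Q_{u,v}}^2$. Orthogonality of characters
gives
\begin{align}
 E_u&:=\sum_z|\rho_{z,z+u}|^2=2^{-N}\sum_v\ev{Q_{u,v}}^2,\label{eq:E}\\
 E'_u&:=\sum_z\rho_{z,z+u}^2
   =2^{-N}\sum_v(-1)^{u\cdot v}\ev{Q_{u,v}}^2 .\label{eq:Eprime}
\end{align}
In particular, $\Tr\rho^2=\sum_uE_u$ is a score with every weight positive.
If $\Delta$ is any real combination of squared Pauli expectations, then
$C\Tr\rho^2-\Delta$ is a score for large $C$. On pure states, maximizing it
minimizes $\Delta$. Constant terms in $\Delta$ are allowed, since
$\ev I^2=1$.

\begin{lemma}
\label{lem:phase}
On six qubits, let $Q_+=X_1X_5$ and $Q_-=X_1X_6$. There are three scores
that select a nonempty set of pure states. Each selected state has a unit
vector $\Phi$ and a sign $s$ such that
\begin{equation}
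 \Phi^{\mathsf T}\Phi=\eta,\qquad
 \Phi^{\mathsf T}Q_\sigma\Phi=\pm\kappa(1+is\sigma\tau),\quad\sigma=\pm1 .
 \label{eq:phase}
\end{equation}
The weights are rational functions of $\tau$, and the three optimal values
are integers independent of $\tau$.
\end{lemma}
\begin{proof}
The first score is $\Tr\rho^2$. It selects the pure states.

The second minimizes
\begin{equation}
 \Delta_2=\sum_{|u|\notin\{0,2\}}E_u+\sum_{|v|=3}\ev{Z^v}^2 .
 \label{eq:support-test}
\end{equation}
The first sum vanishes exactly when distinct basis strings in the support
are at Hamming distance two. Translate one of these strings to zero. The
others become pairwise intersecting two-element sets, so they share an
element or form a triangle. In the triangle case, take $v$ to be the
indicator of its three vertices. Then $v\cdot z$ is constant on the support,
so $\ev{Z^v}^2=1$. Hence $\Delta_2=0$ requires
\[
 \Phi=\sum_{j=1}^6\phi_j\ket{z+e_j}
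\]
for some string $z$. For such a vector,
$\ev{Z^v}=\pm(1-2\sum_{j\in v}|\phi_j|^2)$. This vanishes for every triple
exactly when all $|\phi_j|^2=1/6$. The second score selects these states,
with arbitrary $z$ and phases.

Put $\zeta_j=6\phi_j^2$, a unit complex number. For $i\ne j$,
$E'_{e_i+e_j}=\operatorname{Re}(\zeta_i\overline{\zeta_j})/18$. On the
states selected so far, the function
\[
 \Delta_3=\sum_{j=2}^4|\zeta_j-\zeta_1|^2
 +|\zeta_5+\zeta_6-2\cos(2\varphi)\,\zeta_1|^2
\]
is therefore a constant plus a real combination of the $E'_u$. Its
coefficients are integer polynomials in $\cos2\varphi$, so one integer $C$
serves for all $\tau$. The third score minimizes this combination.

Choose the global phase so that $\phi_1=1/\sqrt6$. Since
$0<\cos2\varphi<1$, we have $\Delta_3=0$ exactly when
\[
 \zeta_1=\cdots=\zeta_4=1,\qquad
 \zeta_5=e^{2is\varphi},\qquad\zeta_6=e^{-2is\varphi}
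\]
for some sign $s$. Such states exist. They satisfy
$\Phi^{\mathsf T}\Phi=\sum_j\zeta_j/6=\eta$. They also satisfy
$\Phi^{\mathsf T}Q_+\Phi=2\phi_1\phi_5=\pm e^{is\varphi}/3$ and
$\Phi^{\mathsf T}Q_-\Phi=2\phi_1\phi_6=\pm e^{-is\varphi}/3$.
\end{proof}

\subsection{Storing a qubit in complex conjugation}
Take one qubit $\mathsf c$ and two six-qubit registers $\mathsf A$ and
$\mathsf B$. Define six Pauli strings by
\[
 \widehat X_0=X_{\mathsf c},\qquad
 \widehat Z_0=Z_{\mathsf c},\qquad
 \widehat X_\sigma=X_{\mathsf c}Q_\sigma^{\mathsf A},\qquad
 \widehat Z_\sigma=Z_{\mathsf c}Q_\sigma^{\mathsf B},\qquad\sigma=\pm1 .
\]

\begin{lemma}
\label{lem:tilt}
There are six scores on these thirteen qubits that select exactly the
states supported on the range of some member of a nonempty family of
one-qubit isometries $U$. For each member, $R\mapsto U^\dagger RU$ acts as
\begin{equation}
\begin{aligned}
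 \widehat X_0&\mapsto\pm\eta X,&\qquad
 \widehat X_\sigma&\mapsto\pm\kappa X(I+i\sigma\eta\tau Z),\\
 \widehat Z_0&\mapsto\pm\eta Z,&
 \widehat Z_\sigma&\mapsto\pm\kappa Z(I+i\sigma\tau X).
\end{aligned}
\label{eq:tilt}
\end{equation}
The weights are rational functions of $\tau$, and the optimal values are
those of Lemma~\ref{lem:phase}, repeated twice.
\end{lemma}
\begin{proof}
Place the three scores of Lemma~\ref{lem:phase} on $\mathsf A$. Replace each
string $Q$ with $Q^{\mathsf T}=-Q$ by $Z_{\mathsf c}\otimes Q$, and leave the
symmetric strings unchanged. Let a state $\omega$ on $\mathsf{cA}$ have
diagonal blocks $\omega_{00}$ and $\omega_{11}$. In both cases, the modified
string has expectation $\Tr(Q\rho)$, where
\[
 \rho=\omega_{00}+\omega_{11}^{\mathsf T}.
\]
This is a density operator, and every density operator arises in this way.
The modified scores therefore select those $\omega$ for which
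$\rho=\Phi\Phi^\dagger$, with $\Phi$ as in Lemma~\ref{lem:phase}. Both
summands of $\rho$ are positive, so both must be multiples of
$\Phi\Phi^\dagger$. Equivalently, $\omega$ is supported on the range of
\[
 V_\Phi\ket0=\ket0\otimes\Phi,\qquad
 V_\Phi\ket1=\ket1\otimes\overline\Phi .
\]
If $\Phi^{\mathsf T}Q\Phi=x+iy$ with $x,y$ real, then
$V_\Phi^\dagger(X\otimes Q)V_\Phi=xX+yY$. By Eq.~\eqref{eq:phase},
compression by $V_\Phi$ gives
\begin{equation}
 X_{\mathsf c}\mapsto\eta X,\quad
 Y_{\mathsf c}\mapsto\eta Y,\quad
 Z_{\mathsf c}\mapsto Z,\quad
 X_{\mathsf c}Q_\sigma\mapsto\pm\kappa(X+s\sigma\tau Y).
 \label{eq:first}
\end{equation}

Next place the three scores on $\mathsf B$. Replace each antisymmetric $Q$
by $X_{\mathsf c}\otimes Q$ and divide its weight by $\eta^2$. A state
selected so far has the form
$(V_\Phi\otimes I)\omega'(V_\Phi\otimes I)^\dagger$. By
Eq.~\eqref{eq:first}, the new scores act on $\omega'$ as the previous
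construction with $X$ in place of $Z$, whatever $\Phi$ is. They select the
$\omega'$ supported on the range of
$W_\Psi=(\mathsf H\otimes I)V_\Psi\mathsf H$. Here $\mathsf H$ is the
Hadamard gate and $\Psi$ is any vector from Lemma~\ref{lem:phase}, with sign
$s'$. Compression by $W_\Psi$ gives
\[
 X\mapsto X,\quad Y\mapsto\eta Y,\quad Z\mapsto\eta Z,\quad
 Z\otimes Q_\sigma\mapsto\pm\kappa(Z-s'\sigma\tau Y).
\]

Set $U=(V_\Phi\otimes I)W_\Psi$. Composing the two compressions sends
$\widehat X_0$ to $\eta X$ and $\widehat Z_0$ to $\eta Z$. Since $iXZ=Y$ and
$iZX=-Y$, it also gives
\begin{align*}
 \widehat X_\sigma&\mapsto\pm\kappa(X+s\sigma\eta\tau Y)
   =\pm\kappa X(I+is\sigma\eta\tau Z),\\
 \widehat Z_\sigma&\mapsto\pm\kappa(Z-s'\sigma\tau Y)
   =\pm\kappa Z(I+is'\sigma\tau X).
\end{align*}
Replacing $U$ by $UX$ reverses $s$, and replacing it by $UZ$ reverses $s'$.
These replacements keep the range and otherwise change only outer signs.
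We may therefore take $s=s'=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cell}}
Take twelve copies of the thirteen-qubit system and list their scores one
copy after another. These $72$ scores select the states supported on the
range of some $U_1\otimes\cdots\otimes U_{12}$. The last score is
\[
 \ev{\widehat X_0^{\otimes12}}^2+\ev{\widehat Z_0^{\otimes12}}^2
 =\eta^{24}\bigl(\ev{X^{\otimes12}}^2+\ev{Z^{\otimes12}}^2\bigr),
\]
where the right side refers to the twelve encoded qubits. The two parities
commute. The maximum is $2\eta^{24}$, attained exactly by states supported
on one joint eigenspace. Each such eigenspace holds ten qubits, with Pauli
operators $X_jX_{11}$ and $Z_jZ_{12}$ for $1\leq j\leq10$. Composing these
identifications with $\bigotimes_jU_j$ defines the isometries $V$ and proves
(i) and (ii).

Every $L$ in (iii) has the form $X_jX_k$ or $Z_jZ_k$ for two distinct
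indices among the twelve. Suppose $L=Z_jZ_k$. Let $R_L^0$ be $\widehat Z_0$
on copies $j$ and $k$. It compresses to $\pm\eta^2L$. Let $R_L^\sigma$ be
$\widehat X_+$ on copy $j$, $\widehat X_{-\sigma}$ on copy $k$, and
$\widehat X_0$ on the other ten. By Eq.~\eqref{eq:tilt}, it compresses on
the twelve qubits to
\[
 \pm\kappa^2\eta^{10}\,X^{\otimes12}
 (I+i\eta\tau Z_j)(I-i\sigma\eta\tau Z_k).
\]
On a joint eigenspace, $X^{\otimes12}$ is a sign. The operators $Z_j$ and
$Z_k$ anticommute with it, so they compress to zero. What remains is
$\pm b(I+\sigma\eta^2\tau^2Z_jZ_k)$. For $L=X_jX_k$, exchange $X$ with $Z$
and replace $\eta\tau$ by $\tau$. This proves (iii).\qed

\section{Hardness of the beta number}
\label{app:hardness}
\subsection{Replacing the list by one score}
Let $r=73$, and let $\mathcal M_r$ be the set selected in
Proposition~\ref{prop:cell}. For a state $\omega$ of one cell, put
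\[
 \delta(\omega)=\min_{\omega'\in\mathcal M_r}\|\omega-\omega'\|_1^{1/2}.
\]
We use two standard facts \citep[Sections~2.2 and~2.6]{bochnak1998}. A set
defined by a first-order formula over the ordered real field is
semialgebraic. A real-valued semialgebraic function of $\tau>0$ is at most
$\tau^{-p}$ for some integer $p$ and all sufficiently small $\tau$.

\begin{lemma}
\label{lem:penalty}
There are absolute constants $\tau_0>0$ and $p_1,\ldots,p_r\in\mathbb N$
with the following property. Put $F=\sum_j\tau^{-p_j}F_j$ and
$F^*=\sum_j\tau^{-p_j}F_j^*$. For $0<\tau<\tau_0$, we have $F=F^*$ on
$\mathcal M_r$, and every state satisfies
\begin{equation}
 F(\omega)\leq F^*+r\tau-\tau^{-6}\delta(\omega).
 \label{eq:penalty}
\end{equation}
\end{lemma}
\begin{proof}
The equality is immediate. We choose $p_r,\ldots,p_1$ in that order so
that, for small $\tau$,
\[
 D_j:=\tau^{-6}\delta-\sum_{i>j}\tau^{-p_i}(F_i^*-F_i)\leq(r-j)\tau
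 \quad\text{on }\mathcal M_j .
\]
This holds for $j=r$, because $\delta$ vanishes on $\mathcal M_r$. Assume it
for some $j\geq1$. The set
\[
 \mathcal B_\tau=\{\omega\in\mathcal M_{j-1}:D_j(\omega)\geq(r-j+1)\tau\}
\]
is compact and disjoint from $\mathcal M_j$. Thus $F_j^*-F_j$ is positive on
it. Let $\nu(\tau)$ be the maximum of $D_j/(F_j^*-F_j)$ on
$\mathcal B_\tau$, or zero if this set is empty. By continuity it is finite.

The cell has fixed dimension and its weights are rational in $\tau$. The
sets $\mathcal M_i$, the function $\delta$, and hence the graph of $\nu$ are
therefore first-order definable. Choose $p_j$ with
$\nu(\tau)\leq\tau^{-p_j}$ for small $\tau$. Then $D_{j-1}\leq0$ on
$\mathcal B_\tau$. On the rest of $\mathcal M_{j-1}$, we have
$D_{j-1}\leq D_j<(r-j+1)\tau$. This completes the induction. The case $j=0$
is Eq.~\eqref{eq:penalty}.
\end{proof}
These constants concern one cell and do not depend on the instance being
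reduced.

\subsection{The target Hamiltonian}
By \citet[Theorem~3]{piddock2017}, estimating the ground energy of
$\sum_{xy}J_{xy}(X_xX_y+Z_xZ_y)$ to inverse-polynomial accuracy is
QMA-complete. The sum runs over the edges of a square lattice with $n$
sites, and the real couplings are polynomially bounded.

Split each edge into two \emph{bonds} $e=(x,y,P)$, one for each
$P\in\{X,Z\}$. After negating, shifting, rescaling and rounding, the problem
takes the following form. We are given
\[
 M=\sum_{e=(x,y,P)}J_e(I+\epsilon_eP_xP_y),
\]
with signs $\epsilon_e$ and polynomially bounded integers $J_e\geq0$, and an
integer $a\geq0$. We must decide whether $\lambda=\lambda_{\max}(M)$ is at
least $a+1$ or at most $a-1$. Put $J=\sum_eJ_e$, so that
$0\leq\lambda\leq2J$.

\subsection{Linking the cells}
Place one cell at each site $x$. One of its ten encoded qubits represents
the spin $x$. Each of the at most eight bonds $e$ at $x$ receives another
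encoded qubit $x_e$. We first work with the encoded qubits alone.

Fix a bond $e=(x,y,P)$. Let $P'$ be the other member of $\{X,Z\}$, and put
$S_e=P'_{x_e}P'_{y_e}$ and $\theta=\theta_P$. Consider the two pairs
\begin{equation}
 (A,B)=(P_{x_e},\,P_{y_e})\qquad\text{and}\qquad
 (A,B)=(\epsilon_eP_xP_{x_e},\,P_yP_{y_e}).
 \label{eq:pairs}
\end{equation}
For each pair, define
\begin{align}
 f_{A,B}&=\frac1{4\theta^2}\sum_{\sigma=\pm1}
   \bigl\langle(I+\sigma\theta A)(I+\sigma\theta B)\bigr\rangle^2
   +2\ev{S_e}^2\label{eq:link}\\
 &=\frac1{2\theta^2}+\ev{AB}+\frac{\theta^2}2\ev{AB}^2
   +\frac12\ev{A+B}^2+2\ev{S_e}^2 .\notag
\end{align}
Both $A$ and $B$ anticommute with $S_e$. Squared expectations of two
anticommuting Pauli strings sum to at most one, so
\[
 \tfrac12\ev{A+B}^2\leq\ev A^2+\ev B^2\leq2-2\ev{S_e}^2 .
\]
Hence $f_{A,B}-\frac1{2\theta^2}-2$ is always at most
$\ev{AB}+\theta^2/2$. It is at least $\ev{AB}$ whenever $\ev{S_e}^2=1$.

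The two products $AB$ in Eq.~\eqref{eq:pairs} sum to
\[
 P_{x_e}P_{y_e}(I+\epsilon_eP_xP_y)\ \preceq\ I+\epsilon_eP_xP_y .
\]
If $x_e,y_e$ are in the state $(\ket{00}+\ket{11})/\sqrt2$, the two sides
have equal expectation and $\ev{S_e}=1$.

Let $f$ be the sum of $J_ef_{A,B}$ over all bonds and both pairs. Put
$C_0=\sum_{e=(x,y,P)}J_e(\theta_P^{-2}+4)$. The preceding bounds give
\begin{equation}
 C_0+\lambda\leq\max f\leq C_0+\lambda+J\tau^4 .
 \label{eq:encoded}
\end{equation}
For the lower bound, put the spins in a top eigenvector of $M$ and every
pair $x_e,y_e$ in the Bell state above.

By Eq.~\eqref{eq:cell}, each operator in Eq.~\eqref{eq:link} is the
compression of one Pauli string on two neighboring cells, up to a factor
$\pm b^2$ or $\pm\eta^4$. The sign $\epsilon_e$ is absorbed into the
superscript of $R_L^\sigma$. Substitute these strings and divide their
weights by $b^4$ or $\eta^8$. The result is a score $\widehat f$ such that
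\begin{equation}
 \widehat f(\mathbf V\rho\mathbf V^\dagger)=f(\rho)
 \quad\text{for every product }\mathbf V=\textstyle\bigotimes_xV_x
 \text{ of cell isometries.}
 \label{eq:physical}
\end{equation}
Since $b$ and $\eta$ are bounded below, the total weight $W$ of $\widehat f$
is $O(J\tau^{-4})$.

\subsection{States outside the code}
Choose $1/\tau$ to be a sufficiently large integer multiple of $n+J$, so
that $\tau<\min\{\tau_0,1/2\}$ and
\[
 4W\leq\tau^{-5},\qquad J\tau^4+nr\tau\leq\tfrac14,\qquad
 \tau^{-5}\geq4J+2 .
\]
Let $F_{\rm tot}$ be $\widehat f$ plus one copy of $F$ on each cell. It is a
two-dimensional score with $O(n)$ strings. Its weights are polynomially
bounded rationals, computable in polynomial time. Put $C_1=nF^*+C_0$.
Equations~\eqref{eq:encoded} and~\eqref{eq:physical} give
\begin{equation}
 \max F_{\rm tot}\geq C_1+\lambda .
 \label{eq:complete}
\end{equation}

Now take any state $\omega$, with cell marginals $\omega_x$, and write
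$\delta_x=\delta(\omega_x)$. A nearest point of $\mathcal M_r$ to $\omega_x$
is supported on the range of some $V_x$. Thus
$1-\Tr(V_xV_x^\dagger\omega_x)\leq\delta_x^2$. These projectors act on
different cells, so
$1-\Tr(\mathbf V\mathbf V^\dagger\omega)\leq\sum_x\delta_x^2$.

Project $\omega$ onto the range of $\mathbf V$ and normalize. By the gentle
measurement inequality, the resulting state $\omega'$ satisfies
\[
 \|\omega-\omega'\|_1\leq2\Bigl(\sum_x\delta_x^2\Bigr)^{1/2}
 \leq2\sum_x\delta_x .
\]
If the projection has probability zero, any state on the range satisfies
this bound. Each squared Pauli expectation is $2$-Lipschitz in trace norm.
Hence $\widehat f(\omega)\leq\max f+4W\sum_x\delta_x$. Adding
Eq.~\eqref{eq:penalty} for every cell and using $\tau^{-6}\geq2\tau^{-5}$
gives
\begin{equation}
 F_{\rm tot}(\omega)\leq C_1+\lambda+\tfrac14-\tau^{-5}\sum_x\delta_x .
 \label{eq:sound}
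\end{equation}

Let $(G,w)$ be the weighted graph of $F_{\rm tot}$, and put $T=C_1+a$. By
Eqs.~\eqref{eq:complete} and~\eqref{eq:sound}, $\beta(G,w)\geq T+1$ when
$\lambda\geq a+1$, and $\beta(G,w)\leq T-3/4$ when $\lambda\leq a-1$.

\subsection{Removing the weights and fixing the independence number}
An independent set of $G$ consists of commuting strings. They have a joint
eigenstate that is a stabilizer state, and its score is at least the weight
of the set. Its Pauli expectations lie in $\{0,\pm1\}$. On $\mathcal M_r$,
however, $Z$ on any qubit of a register $\mathsf A$ has expectation
$\pm2/3$. Hence every $\delta_x\geq1/\sqrt3>1/2$, and
Eq.~\eqref{eq:sound} gives
\[
 \alpha(G,w)\leq C_1+2J+\tfrac14-\tfrac12\tau^{-5}\leq T-\tfrac34
\]
in both cases.

Let $q_0$ be the number of vertices of $G$. Set
$w'_t=\lfloor2q_0w_t\rfloor$ and $\ell=\lfloor2q_0T\rfloor$. Rounding lowers
the rescaled score by at most $q_0$. The two cases become
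$\beta(G,w')\geq\ell+1$ and $\beta(G,w')\leq\ell$, and
$\alpha(G,w')\leq\ell$ in both. This proves the two-dimensional hardness
claim.

Listing each string $w'_t$ times realizes an unweighted graph of polynomial
size with the same $\alpha$ and $\beta$. Add an independent set of $\ell$
new vertices, each adjacent to all old vertices. The beta number of such a
join is the larger of the two beta numbers \citep[Theorem~15]{xu2024}, and
the same holds for $\alpha$. The new vertices thus form a maximum
independent set, and either $\beta=\ell$ or $\beta\geq\ell+1$.

If this graph has $q_1$ vertices, repeat every string
$s=q_1^{\lceil1/\gamma\rceil}$ times. This multiplies $\alpha$, $\beta$ and
the gap by $s$, and $s\geq(sq_1)^{1-\gamma}$. All hardness claims of
Theorem~\ref{thm:beta} follow.

\section{From the beta number to allocation}
\label{app:allocation}
\subsection{A prescribed cut}
Start with a two-dimensional instance $(P_t,w_t)$ of
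Theorem~\ref{thm:beta}, with graph $G$. Multiply each $P_t$ by $Z$ on a new
nearby qubit of its own. The strings become independent and still realize
$G$. Stack two copies of the qubits, and query $P_t\otimes P_t$ with
probability proportional to $w_t$. For the cut between the layers,
Theorem~\ref{thm:region} gives
\[
 R^*=\frac12-\frac{\beta(G,w)}{2\sum_tw_t}.
\]
The total weight is polynomial, so the gap remains inverse polynomial.

\subsection{A depth cap}
Let the independent strings $P_t$ act on $N$ qubits. After adding idle
qubits if necessary, choose a connected graph $\Gamma$ on these qubits with
bounded degree and bounded edge length.

Replace each qubit by a \emph{patch}: the toric code on a $3\times3$ torus.
It has eighteen qubits and two logical qubits. Omit one star and one
plaquette, leaving sixteen independent checks. Let $\overline P_t$ be $P_t$
acting on the first logical qubits. On the second logical qubits, take the
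graph-state generators of $\Gamma$. Call the checks and these generators
\emph{ties}. The $17N$ ties commute with each other and with every
$\overline P_t$, and together with the $\overline P_t$ they are independent.

We claim that any partition dividing this layer makes two ties conflict.
Suppose there is no conflict. A star and a plaquette that meet at a corner
anticommute on exactly two qubits, so those qubits share a block. Each
retained star has at least three retained corners. Its four edges therefore
share a block. The torus graph stays connected after one vertex is removed,
and each edge has a retained endpoint. Thus each patch lies within a block.
For an edge $ij$ of $\Gamma$, the two graph-state generators anticommute on
patches $i$ and $j$ and commute on all others. Those patches share a block
as well. Since $\Gamma$ is connected, the layer is undivided.

Now take two layers, so that $d=36N$, and set $k=18N$. Query each
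$\overline P_t\otimes\overline P_t$ with weight $w_t$. Query each tie in
each layer with weight $\Lambda=1+\sum_tw_t$. These queries are independent,
commuting and two-dimensional.

Two conflicting queries $K,K'$ anticommute on at least two blocks. On each
of these blocks, their expectations form a vector of length at most one.
Cauchy--Schwarz then gives $|\ev K|+|\ev{K'}|\leq1$ on product states
\citep[Appendix~B]{roll2026}. A partition that divides a layer consequently
has value at most
\[
 (34N-1)\Lambda+\sum_tw_t<34N\Lambda
\]
in Eq.~\eqref{eq:support}. The only other depth-$k$ partition consists of
the two layers. Its conflict graph is $G$ together with $34N$ isolated
vertices. By Theorem~\ref{thm:region}, its value is
$34N\Lambda+\beta(G,w)$. This is the depth-$k$ optimum, and normalizing the
weights proves hardness.

The same instances are hard for the prescribed cut. An optimal pair for
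that cut has contrast one on every tie, so its codewords have orthogonal
supports.

\subsection{Membership in QMA}
We use the following consequence of $\mathrm{QMA}^+=\mathrm{QMA}$
\citep{aharonov2003}; see also \citet{liu2006}. Given polynomially many
Pauli strings $R_i$, numbers $a_i$ and an inverse-polynomial $\xi$, it is in
QMA to distinguish these two cases: some state has
$\max_i|\ev{R_i}-a_i|\leq\xi$, or every state has
$\max_i|\ev{R_i}-a_i|>2\xi$.

For allocation, the witness has a classical part and a quantum part. The
classical part gives an allowed partition and a number $a_{t,B}\in[-1,1]$
for the restriction of each query $t$ to each block $B$. The verifier
measures this part. It checks that $\sum_t\pi_t\prod_Ba_{t,B}$ exceeds the
midpoint of the two contrast thresholds. It then runs the consistency test
above on the quantum part.

If a state matches all the numbers within $2\xi$, so does the product of
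its block marginals. That product is allowed, and its value is within
$2d\xi$ of the claim. Taking $d\xi$ to be a small fraction of the promise
gap gives soundness. Completeness follows from Eq.~\eqref{eq:support}.

For $\beta$, use the given realization or the one in
Appendix~\ref{app:region}. The witness claims the expectations $a_t$, and
the verifier checks $\sum_tw_ta_t^2$ and consistency in the same way. This
completes Theorems~\ref{thm:beta} and~\ref{thm:allocation}.

\section{Proofs of the consequences}
\label{app:consequences}
\subsection{Learning and preparation}
Let $c^*$ and $\widehat c$ be optimal contrasts for $\pi$ and for the
empirical workload $\widehat\pi$. Then
\[
 \pi\cdot(c^*-\widehat c)\leq(\pi-\widehat\pi)\cdot(c^*-\widehat c)
 \leq\|\pi-\widehat\pi\|_1 .
\]
The right side has expectation at most
$\sum_t\sqrt{\pi_t/m}\leq\sqrt{q/m}$. Equation~\eqref{eq:risk} gives the
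first claim of Corollary~\ref{cor:learning}.

For (a), take an instance of Theorem~\ref{thm:allocation} and let
$\varepsilon$ be a quarter of its gap. Sample training requests from $\pi$,
run the learner, and test its code on a random bit and a fresh request. The
error probability lies in $[R^*,R^*+\varepsilon]$. Polynomially many
independent repetitions decide the instance.

For (b), the partitions, circuits and decoder would form a classical
witness. The verifier checks that each gate stays within a block and its
ancillas, and estimates the error by running the circuits. This would place
a QMA-complete problem in QCMA.

\subsection{A face with no semidefinite representation}
Let $G$ be the graph realized by all Pauli strings on thirty qubits. Divide
the qubits into five groups of six. Let $\mathcal V$ consist of the sets
containing exactly three qubits from each group.

Purity is a linear function of the squared expectations, with strictly
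positive coefficients. The face of $\BETA(G)$ that maximizes it is the
convex hull of the profiles $(\ev P^2)_P$ of pure states. Within that face,
consider the face on which the nonnegative linear function
\[
 \sum_{|u|\notin\{0,2\}}E_u+\sum_{v\in\mathcal V}\ev{Z^v}^2
\]
vanishes. It is the convex hull of the pure profiles where this happens.

Argue as after Eq.~\eqref{eq:support-test}. Every triple of qubits lies in
some $v\in\mathcal V$, so triangles are again excluded. Hence
$\Phi=\sum_j\phi_j\ket{z+e_j}$. The conditions $\ev{Z^v}=0$ hold exactly
when $|\phi_j|^2$ is constant within each group. Write this constant as
$p_g/6$ for group $g$. Then $p$ ranges over all probability vectors in
$\mathbb R^5$.

For distinct qubits $i$ and $j$ in groups $g$ and $h$, including the case
$g=h$, Eq.~\eqref{eq:E} gives $18E_{e_i+e_j}=p_gp_h$. A linear image of our
face is therefore
\[
 \operatorname{conv}\Bigl\{pp^{\mathsf T}:\ p\in\mathbb R^5,\ p\geq0,\
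 \sum_gp_g=1\Bigr\}.
\]
Its dual cone is the cone of $5\times5$ copositive matrices, which is not a
spectrahedral shadow \citep{bodirsky2022}. Spectrahedral shadows are closed
under affine sections, linear images and passage to the dual cone. Thus
$\BETA(G)$ is not one. Theorem~\ref{thm:region} realizes it as a contrast
region, which proves Proposition~\ref{prop:shadow}.

\end{document}
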